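# Learning Lifted Action Models in Polynomial Time When Actions Hide Their Arguments and Their Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plays Sokoban with a joystick sees the label *right*. It is not told which cells the action involves, nor whether the action is a move or a push. The language STRIPS+ and the algorithm SYNTH deal with the first omission, but with no bound on the time or the training instances required. We show that both omissions can be handled in polynomial time by a learner that builds its own training instances. The implicit arguments must be determined by known key constraints, and schemas that share a label must exclude each other even when their inequality conditions are ignored. Preconditions may contain negation. There is no limit on the number of schemas, the number of implicit arguments, or the depth of the expressions that bind them. The algorithm, called UNFOLD, makes a number of prediction mistakes that is polynomial in the size of the domain and independent of the number of objects. It also learns quantified effects that move shapes made of many cells. If one-way functions exist, no such result holds for a learner confined to the objects and static atoms of the instances it is given.

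## 1 Introduction

A STRIPS action names every object that it touches, so a STRIPS trace gives away much of the model to be learned. Jansen, Gösgens, and Geffner (2025) removed this advantage by moving to STRIPS+, where an argument can be omitted if the precondition determines it. Their algorithm SYNTH recovers omitted arguments by searching for referring expressions such as "the tile in the cell above the blank".

Three gaps remain between this setting and model-based reinforcement learning.

First, the guarantee for SYNTH is that suitable traces exist. There can be exponentially many referring expressions, and the training instances in the reported experiments were chosen so that learning succeeds.

Second, a label still names its schema. In a game, one label stands for several schemas and the state selects among them.

Third, as those authors observe, objects in video games occupy many cells, so one action may change unboundedly many atoms.

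We address all three for a learner that can submit instances to a simulator. The main result, Theorem 1, is a polynomial-time learner with a polynomial mistake bound. It identifies the dynamics exactly from counterexamples, or approximately from randomly drawn states.

The main difficulty is the interaction of negation with hidden bindings. Query learners for relational rules usually delete atoms from an example until only the body of one rule is left. With negation and shared labels, a deletion can disable one schema and enable another without any visible sign. Propositional learners cope with such switches, but they need a list of features, and here the features are unknown expressions of unbounded depth.

We separate two kinds of information in a state: which expressions denote the same object, and which properties the denoted objects have. A random unfolding of the state changes the first and preserves the second. With the properties fixed, the dynamics is the difference of two monotone functions of the equalities. With the equalities fixed, it is a disjoint DNF over the properties. Unfolding also allows the learner to recover the expression behind each relevant property.

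We review related work and STRIPS+ first. We then introduce shared labels, the learning task and the algorithm, and finish by examining the assumptions.

## 2 Related Work

**Learning from given traces.** Polynomial guarantees are known when all action arguments are observed (Juba, Le, and Stern 2021). For omitted arguments there are SAT-based and differentiable methods (Balyo et al. 2024; Reiter, Gebler, and Geffner 2026), as well as SYNTH and its successor SYNTH+ (Gösgens, Jansen, and Geffner 2026). SYNTH+ also invents predicates, and its completeness result again asserts that suitable traces exist. Our result does not subsume these two algorithms, which need no simulator and require determinedness only in reachable states.

**Learning by experimentation.** Verma, Marpally, and Srivastava (2021) learn STRIPS models with known arguments by querying an agent from chosen states. Jewett, Solow, and Saisubramanian (2026) use guided exploration to learn conditional and quantified effects. The passive learner of Mordoch et al. (2024) for such effects needs bounds on the size of the conditions and the number of quantified variables. Describing one action by several rules with deictic references goes back at least to Pasula, Zettlemoyer, and Kaelbling (2007), whose learner is heuristic.

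**Learning theory.** Implicit arguments correspond to determinate literals in inductive logic programming. Determinate clauses are efficiently learnable at constant depth (Džeroski, Muggleton, and Russell 1992), but are cryptographically hard to learn passively at logarithmic depth (Cohen 1993). With membership and equivalence queries, the closest results concern positive relational rules (Khardon 1999; ten Cate, Dalmau, and Kolaitis 2013) and propositional disjoint DNF (Beimel et al. 2000). We know of no earlier polynomial result that combines disjoint cases, negation, and bindings of unbounded depth.

Several of our tools are borrowed. The product-and-prune loop follows Angluin, Frazier, and Pitt (1992) and ten Cate, Dalmau, and Kolaitis (2013). Adding relevant variables one at a time follows Blum, Hellerstein, and Littlestone (1995). The finite experiments are a form of random cover (Amit and Linial 2002), and Lemma 1 is a standard chase argument.

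## 3 Background: STRIPS+

A *state* is a finite nonempty set of objects with a set of ground atoms, static atoms included. A schema has a *label* $a(\bar x)$, a precondition $\phi(\bar x,\bar z)$, and add and delete lists over $\bar x,\bar z$. The variables $\bar z$ are the implicit arguments. The schema applies to $a(\bar o)$ in $s$ if some grounding with $\bar x=\bar o$ satisfies $\phi$. The successor is then $(s\setminus Del)\cup Add$.

We fix a bound $\rho\ge1$ on predicate arity. All polynomials may depend on $\rho$. The size $\|D\|$ of a domain is the length of its description, including the vocabulary.

## 4 Shared Labels

Implicit arguments are unique because states obey invariants. We use invariants of the following kinds.

**Definition 1.** Each predicate is declared to be of one of three kinds.

- A *functional* predicate $p(\bar u;\bar v)$ holds for at most one $\bar v$ given $\bar u$. The tuple $\bar u$, which may be empty, is its *key*.
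- A *one-to-one* predicate is binary, and each of its two arguments is a key.
- The *plain* predicates are partitioned into groups of equal arity. At most one member of a group holds of any tuple, so a group of size one is unconstrained.

A state is *legal* if it obeys the declarations.

A precondition is a conjunction of:

1. atoms;
2. negated plain atoms;
3. *absence literals* $\neg p(\bar u;\_)$, which say that no $p$-atom has the given key, including $\neg p(\_,v)$ for one-to-one $p$;
4. *guards*, which are inequalities $u\ne v$ and negated functional or one-to-one atoms.

The *relaxed* precondition omits the guards. Several schemas may have the same label.

**Definition 2.** A domain is *label-determined* if, for every legal state and ground label $a(\bar o)$:

- **(D1)** each schema with label $a$ has at most one satisfying grounding with $\bar x=\bar o$;
- **(D2)** at most one schema with label $a$ has a relaxed precondition that is satisfiable with $\bar x=\bar o$.

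Without guards, this says exactly that a label selects at most one ground action. With one schema per label, (D2) holds trivially and guards are unrestricted.

**Example: Sokoban.** Let *agent* have the empty key and let *east* be one-to-one. The label $right()$ has two schemas, with preconditions

$$agent(z_1),\ east(z_1,z_2),\ \neg box(z_2),\ \neg wall(z_2)$$

and

$$agent(z_1),\ east(z_1,z_2),\ east(z_2,z_3),\ box(z_2),\ \neg box(z_3),\ \neg wall(z_3).$$

**Example: Blocks.** With *on* one-to-one, $unstack(x)$ has the precondition $on(x,z)\wedge\neg on(\_,x)$. As in SYNTH, the predicates *clear* and *on-table* need not be observed.

**Example: Trucks.** The label $transfer(p,t)$ has the precondition $in(p;z_1)\wedge at(z_1;z_2)\wedge at(t;z_2)\wedge z_1\ne t$. The location $z_2$ appears in neither the label nor the effects.

SYNTH assumes that implicit arguments can be bound one at a time. Here that property follows from (D1). Let $\approx$ be the least equivalence on the variables of $\phi$ such that two positive atoms of one predicate that agree modulo $\approx$ on a key agree on all arguments. Inductively, call a class *reached* if it contains an explicit variable, or if it occurs in a positive atom with a key whose classes are all reached.

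**Lemma 1.** *If $\phi$ satisfies (D1) and is satisfiable in some legal state, then every class is reached.*

*Proof.* Let $\sigma$ satisfy $\phi$ in a legal state $s$. Then $\sigma$ is constant on classes. Let $C$ have the classes as objects and the positive atoms of $\phi$ as atoms. By construction, $C$ obeys the keys. Form $C'$ from two copies of $C$ by identifying the two copies of each reached class.

Suppose that atoms from different copies agree on a key. That key is then reached, so they are copies of a single atom whose classes are all reached. Hence they coincide, and $C'$ obeys the keys.

The grounding $\sigma$ induces a map $C'\to s$ that preserves atoms. Therefore $C'$ obeys the group constraints, and the groundings into the two copies satisfy all negative literals and inequalities. Both groundings thus satisfy $\phi$ in a legal state, and they agree on $\bar x$. By (D1) they are equal, so every class is reached. ∎

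Schemas that are satisfiable in no legal state are ignored from now on.

## 5 The Learning Task

An *experiment* chooses a legal state as the initial state of a new instance and tries one ground label. It returns the successor or "inapplicable". A *model* predicts this outcome without access to the simulator.

**Definition 3 (Learning task).** The learner is given the declarations, the labels with their arities, an upper bound on $\|D\|$, and a confidence parameter $\delta$. An adversary presents pairs $(s,a(\bar o))$ with $s$ legal. The current model predicts each outcome, and the true outcome is then revealed. At the start and after each mistake, the learner may run experiments and revise its model.

The learner never sees a schema name or the value of an implicit argument. We write $K$ for a sufficiently large constant multiple of the given bound on $\|D\|$.

## 6 The Learning Algorithm

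We reduce the task to Boolean targets, describe the experiments, and then treat properties and equalities in turn.

### 6.1 From States to Colored Algebras

Fix a label $a(\bar x)$. We use the following operation symbols:

- constants $\bar x$ and $w_1,\dots,w_\rho$;
- for each functional $p$, one function $f_{p,j}$ of the key for each other position $j$;
- for each one-to-one $p$, unary symbols $\pi_p$ and $\pi_p^{-1}$.

An *algebra* $A$ interprets these as total operations, with $\pi_p$ and $\pi_p^{-1}$ mutually inverse. Terms are ground and are stored with shared subterms.

There is also a symbol $d_p$ for each predicate with a key, of the arity of that key, and a symbol $d_g$ for each plain group $g$, of the arity of the group. A *site* of $A$ is an expression $d(\bar b)$ with $\bar b$ in $A$. A *structure* $\mathfrak A$ is an algebra $A$ with a coloring of its sites by $\Sigma=\{0,\dots,m\}$, where $m$ is the number of predicates.

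A finite structure *decodes* to a legal state over its elements:

- $p(\bar b;f_{p,1}(\bar b),\dots)$ holds iff $d_p(\bar b)$ has color 1;
- $p(b,\pi_p(b))$ holds iff $d_p(b)$ has color 1;
- the $j$-th predicate of $g$ holds of $\bar b$ iff $d_g(\bar b)$ has color $j$.

No other atoms hold.

Conversely, we *encode* a legal state with objects $O$ on the set $O\cup O'\cup\{\bot\}$, where $O'$ is a copy of $O$. Missing function values are $\bot$. Each maximal path $b_1,\dots,b_r$ of a one-to-one predicate, including those with $r=1$, becomes the cycle $b_1,\dots,b_r,b_r',\dots,b_1'$. Each cycle is kept and is copied in reverse on $O'$, and $\bot$ is fixed. Colors record the true atoms and are 0 elsewhere.

This encoding commutes with renaming objects. It decodes to the original state plus objects that occur in no atom. By Lemma 1, those objects affect no action on the original objects.

The label has three kinds of Boolean *targets* on structures:

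- $a(\bar x)$ is applicable;
- it is applicable and changes $p(\bar w)$ from false to true;
- it is applicable and changes $p(\bar w)$ from true to false.

One experiment evaluates a target on a finite structure. Hypotheses for all targets give a model by letting $\bar w$ range over tuples of objects. Each mistake of this model gives a counterexample for some target. It therefore suffices to learn one target $f$.

A *pattern* is a conjunction of equations $t=t'$ and *color tests* $d(\bar t)\in Q$ with $Q\subseteq\Sigma$. A *box* is a set of colorings defined by restricting individual sites to subsets of $\Sigma$.

**Lemma 2.** *Each target $f$ extends to infinite structures so that the following hold.*

**(P1)** *There are sets of patterns $R_1,R_0$ with $|R_1|+|R_0|\le K$ such that $f=\bigvee R_1\wedge\neg\bigvee R_0$. The patterns use a subterm-closed set $S$ of at most $K$ terms, and at most $K$ expressions $d(\bar t)$.*

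**(P2)** *On any fixed algebra, the colorings with $f=1$ form a union of at most $K$ disjoint boxes.*

*Proof.* By Lemma 1, following keys assigns a term to each variable. Any grounding that satisfies the positive atoms gives each variable the value of its term.

Substitute these terms into the precondition. An atom becomes a pattern with one color test. A negated plain atom or an absence literal becomes one color test. For example, $\neg p(\_,t)$ becomes $d_p(\pi_p^{-1}(t))\in\Sigma\setminus\{1\}$. A guard becomes the negation of a pattern with at most one color test. We claim that each target has the form

$$f=\bigvee_i\Big(C_i\wedge\bigvee_jE_{ij}\wedge\bigwedge_l\neg V_{il}\Big),\tag{1}$$

where the $C_i$ are mutually exclusive patterns, each $E_{ij}$ is a conjunction of equations, and each pattern $V_{il}$ has at most one color test.

For applicability, $C_i$ is the relaxed precondition of schema $i$, the $V_{il}$ come from its guards, and the only $E_{ij}$ is *true*.

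For additions, the $E_{ij}$ equate $\bar w$ with the argument tuples of the added $p$-atoms, and $p(\bar w)$ is a further $V_{il}$.

For deletions, $p(\bar w)$ is conjoined to $C_i$, and the $E_{ij}$ come from the deleted $p$-atoms. Each added atom $p(\bar t)$ contributes a further $V_{il}$, namely $\bar w=\bar t$.

The $C_i$ are exclusive on finite structures by (D2). If two of them held in an infinite structure, the finitely many operation values involved could be completed to a finite structure in which both hold. So they are exclusive everywhere.

For (P1), take $R_1=\{C_i\wedge E_{ij}\}$ and $R_0=\{C_i\wedge V_{il}\}$. The numbers of patterns, subterms and tested expressions are $O(\|D\|)$. For (P2), fixing the algebra fixes the truth value of every equation. Each disjunct of (1) then defines a box or the empty set. ∎

The learner knows neither $S$ nor the expressions $d(\bar t)$ in (P1), which we call the *hidden sites*. Write $t\sim_A t'$ if $t,t'\in S$ have the same value in $A$, and let $\chi_{\mathfrak A}$ list the colors of the hidden sites. By (P1),

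$$f(\mathfrak A)=F(\sim_A,\chi_{\mathfrak A}),$$

where $F$ evaluates the formula in (P1). For fixed $\chi$, every pattern is monotone in $\sim$.

### 6.2 Experiments on Free Completions

A *table* $H$ is a finite partial algebra. It has a set of elements and a set of *entries*, each recording one value of an operation. The entries for each $\pi_p$ form a partial injection and also serve for $\pi_p^{-1}$. A finite algebra is a table with no missing entries. We write $H\to A$ if there is a homomorphism, that is, a map that preserves entries.

The *free completion* $\widehat H$ is the algebra obtained by repeatedly filling every missing value with a fresh element. It is usually infinite. Every homomorphism $H\to A$ extends uniquely to $\widehat H$, by sending each fresh element to the corresponding value in $A$. We write $\sim_H$ for $\sim_{\widehat H}$.

Terms are evaluated in $\widehat H$ from the bottom up, with one lookup per subterm, creating missing entries when needed. An entry of $H$ is *used* if the evaluation of $S$ looks it up. The table is *tight* if all its entries are used and every element occurs in an entry.

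**Lemma 3.**

1. *Removing an unused entry does not change the evaluation of $S$.*
2. *If an element of $H$ is the value of a term in $\widehat H$, then it has a* name*, meaning a term that evaluates to it through entries of $H$ alone. Names can be computed in polynomial time, with at most one shared subterm per entry.*
3. *A tight table $H$ has at most $K$ entries, and for every algebra $A$,*
$$H\to A\iff{\sim_H}\subseteq{\sim_A}.$$
*The homomorphism is unique. Its existence can be decided by evaluating names in $A$ and checking the entries.*

*Proof.* For (1), every lookup has the same result as before.

For (2), use induction on the evaluation. An element of $H$ may be returned by an entry of $H$, whose inputs are then elements of $H$ returned earlier. Otherwise it is returned by a created entry, and it was an input when that entry was created. In both cases it has a name. Propagating forward from the constants finds the names.

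For (3), there are at most $K$ lookups. A homomorphism extends to $\widehat H$ and preserves term values, which gives the inclusion. Conversely, every element of a tight table is the value of some $t\in S$. Given the inclusion, mapping it to the value of $t$ in $A$ is well defined. Each entry is looked up by a term of $S$, so this map preserves it. The last assertions follow from (2). ∎

Suppose that a table passes a test whose outcome depends on the table only through the evaluation of $S$. The routine **PRUNE** removes entries one at a time while the test still passes, until no entry can be removed. It then drops the elements that occur in no entry. By Lemma 3(1), *the result is tight*. The test need not be monotone. For a table with $e$ entries, PRUNE makes at most $(e+1)^2$ tests.

A simulator cannot accept an infinite state, so we replace free completions by random finite ones.

**Lemma 4.** *Given a homomorphism $q:H\to A$ with $A$ finite, and $\eta>0$, one can sample a finite algebra $M\supseteq H$ with a homomorphism $M\to A$ extending $q$. The time is polynomial in the input size, $K$ and $1/\eta$. With probability at least $1-\eta$, the algebra $M$ is* faithful*: the evaluations of $S$ in $M$ and in $\widehat H$ agree up to a renaming of the elements outside $H$.*

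*Proof.* Let $H$ have $h$ elements, and put $N=h+K+\lceil K(h+K)/\eta\rceil$. The universe of $M$ is $A\times[N]$. Identify the elements $b$ of $H$ with distinct points, placing $b$ in the fiber over $q(b)$.

Choose each missing function value uniformly and independently in the fiber prescribed by $A$. For each $\pi_p$ and $b\in A$, choose a uniform bijection from the fiber over $b$ to the fiber over $\pi_p(b)$ that extends the entries of $H$. The projection to $A$ is then a homomorphism.

Reveal these choices while evaluating $S$. A lookup that is neither in $H$ nor already revealed is uniform over at least $N-h-K$ elements. At most $h+K$ elements belong to $H$ or have been seen. There are at most $K$ lookups, so with probability at least $1-\eta$ every new lookup returns a fresh element. ∎

We call $M$ a *completion of $H$ over $A$*. Until Section 6.5, we assume that all sampled completions are faithful.

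Color $\widehat H$ by pulling back a coloring of $A$, and then change the colors of any chosen sites of $H$. *One experiment gives the value of $f$ on the resulting structure*, because we can color $M$ in the same way and decode it. In particular, given $H\to A$, the learner can compute

$$\operatorname{val}(H,\mathfrak A)=F(\sim_H,\chi_{\mathfrak A}).$$

This is the outcome under the equalities of $H$ and the colors of $\mathfrak A$.

### 6.3 Learning the Colors

We use the following result as a black box.

**Fact (Beimel et al. 2000).** *A deterministic algorithm learns any union of at most $K$ disjoint boxes in $\Sigma^r$ exactly, from membership and equivalence queries, in time polynomial in $K$, $r$ and $|\Sigma|$. Its hypotheses can be evaluated in polynomial time.*

This is their algorithm for multiplicity automata, applied over $GF(2)$. A box is computed by a path with $r+1$ states, and a disjoint union is the sum of its boxes.

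Fix a tight table $H$. A site of $\widehat H$ is *relevant* if it is the value of a hidden site. The *color learner* for $H$ keeps a set $X$ of relevant sites, initially empty, each described by terms.

Let $G^X:\Sigma^X\to\{0,1\}$ be $f$ on $\widehat H$ with all sites outside $X$ colored 0. By (P2), the Fact applies to $G^X$. Let $H^+$ extend $H$ by the entries created when evaluating the terms of $X$. Its free completion is $\widehat H$, and $X$ consists of sites of $H^+$. Membership queries to $G^X$ are answered by Lemma 4, using $H^+$ over the one-element algebra colored 0.

The black box is run until its next equivalence query, and its hypothesis is called $g_H$. When $H\to A$, we write $g_H(\mathfrak A)$ for the value of $g_H$ on the colors that $\mathfrak A$ gives to the images of the sites in $X$.

**Lemma 5.** *Given $\mathfrak A$ with $H\to A$ and $g_H(\mathfrak A)\ne\operatorname{val}(H,\mathfrak A)$, a routine **REPAIR** finds either a counterexample for the black box or a relevant site outside $X$.*

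*Proof.* Let $\xi$ be the coloring of $X$ induced by $\mathfrak A$. If $G^X(\xi)=\operatorname{val}(H,\mathfrak A)$, then $\xi$ is a counterexample.

Otherwise, let $M$ be a completion of $H^+$ over $A$. Let $c_0$ be the coloring pulled back from $\mathfrak A$. Let $c_1$ agree with $c_0$ on $X$ and be 0 elsewhere. By faithfulness,

$$f(M,c_0)=\operatorname{val}(H,\mathfrak A)\ne G^X(\xi)=f(M,c_1).$$

Move from $c_0$ to $c_1$ one site at a time. This gives colorings $c,c'$ that differ at a single site $\alpha=d(\bar b)\notin X$ and satisfy $f(M,c)\ne f(M,c')$.

It remains to describe $\alpha$ by the right terms. Arbitrary names in $M$ will not do, since $M$ is faithful only on $S$.

For a subtable $J$ of $M$ with the same elements, color $\widehat J$ by pulling back $c$. Say that $J$ *passes* if changing the color of the single site $\alpha$ to $c'(\alpha)$ changes $f$. Two experiments decide this, and the outcome depends only on the evaluation of $S$. The table $M$ passes. If $J$ passes, some hidden site $d(\bar t)$ evaluates to $\alpha$ in $\widehat J$.

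Apply PRUNE to $M$, obtaining a tight table $J$ and such a hidden site $d(\bar t)$. By Lemma 3(2), the learner can find names $\bar u$ for $\bar b$ in $J$. Since $J\to M$, we have

$${\sim_J}\subseteq{\sim_M}={\sim_H}.$$

Lemma 3(3) gives $J\to\widehat H$, and hence $\widehat J\to\widehat H$. The tuples $\bar u$ and $\bar t$ have equal values in $\widehat J$, so they have equal values in $\widehat H$. Thus $d(\bar u)$ describes a relevant site.

This site is new. The homomorphism $\widehat H\to M$ that fixes $H^+$ fixes every site in $X$, but it sends this site to $\alpha\notin X$. ∎

When a site is added to $X$, the black box is restarted. There are at most $K$ relevant sites. Hence REPAIR is called at most $Q(K)$ times for any one table, where $Q$ is a fixed polynomial.

### 6.4 Learning the Equalities

The hypothesis for $f$ is a tree. Each node has a tight table and a color learner, and the root has the empty table.

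To predict on $\mathfrak A$, start at the root. While the current node $H$ has a child $H'$ with $H'\to A$ and $g_{H'}(\mathfrak A)\ne g_H(\mathfrak A)$, move to the first such child. Output $g_H(\mathfrak A)$ at the last node.

Call $\mathfrak A$ an *exception* to $H$ if $H\to A$ and $\operatorname{val}(H,\mathfrak A)\ne f(\mathfrak A)$. A table $J$, given with a homomorphism to $A$, *explains* this exception if

$$H\to\widehat J\qquad\text{and}\qquad\operatorname{val}(J,\mathfrak A)=f(\mathfrak A).$$

The learner can test both conditions. They depend on $J$ only through $\sim_J$, so PRUNE can use this test.

**Lemma 6.** *Let $\mathfrak A$ be an exception to $H$, and suppose that $J\to A$ and ${\sim_H}\subseteq{\sim_J}$. Then $J$ explains $\mathfrak A$ iff some pattern of $R_{f(\mathfrak A)}$ holds under $(\sim_J,\chi_{\mathfrak A})$.*

*Proof.* We have $H\to\widehat J$ by Lemma 3(3). Fix the colors $\chi_{\mathfrak A}$.

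If $f(\mathfrak A)=1$, no pattern of $R_0$ holds under $\sim_A$, so none holds under $\sim_J$. Thus $\operatorname{val}(J,\mathfrak A)=1$ iff a pattern of $R_1$ holds.

If $f(\mathfrak A)=0$, then $\operatorname{val}(H,\mathfrak A)=1$. A pattern of $R_1$ holds under $\sim_H$, and so under $\sim_J$. Thus $\operatorname{val}(J,\mathfrak A)=0$ iff a pattern of $R_0$ holds. ∎

Each child $H_j$ of $H$ stores an exception $\mathfrak A_j$ to $H$ that it explains.

> **Algorithm UNFOLD: update on a counterexample $\mathfrak A$**
>
> 1. If some node $H$ with $H\to A$ has $g_H(\mathfrak A)\ne\operatorname{val}(H,\mathfrak A)$, call REPAIR there and return.
> 2. Let $H$ be the node where the prediction stopped. For each child $H_j$ with $H_j\not\to A$:
>    - Sample a completion $M_j$ of $H_j$ over $A_j$, and form the product algebra $J=M_j\times A$.
>    - If $J$ explains $\mathfrak A_j$, prune $J$ with this test and replace $H_j$ by the result. Give it a new color learner and no children, and return.
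> 3. Prune $A$ with the test "explains $\mathfrak A$". Add the result as a new child of $H$, with a new color learner, and store $\mathfrak A$.

If step 1 does not return, then $\mathfrak A$ is an exception to the node $H$ of step 2. The table $A$ explains it, so step 3 is well defined. The table $J$ in step 2 maps to $A_j$ through $M_j$.

**Lemma 7.** *The tree has depth at most two. While a node exists, it has at most $K$ children, and each child position holds at most $K$ successive tables.*

*Proof.* **Depth.** Suppose that step 2 is reached after a prediction along the path $H^0,\dots,H^e$. Then

$${\sim_{H^0}}\subseteq\dots\subseteq{\sim_{H^e}}\subseteq{\sim_A},$$

and $F(\cdot,\chi_{\mathfrak A})$ changes value at each of these $e+1$ inclusions. By (P1) and monotonicity, it changes at most twice along a chain. Hence $e\le1$, and children are created at depth at most two.

**Replacements.** In step 2, faithfulness gives

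$${\sim_J}={\sim_{H_j}}\cap{\sim_A}.\tag{2}$$

Since $H_j\not\to A$, Lemma 3(3) shows that this relation is strictly smaller than $\sim_{H_j}$. Pruning cannot enlarge it. Each replacement therefore increases the number of classes of a partition of $S$, and $|S|\le K$.

**Children.** By Lemma 6, each child $j$ has a *witness* $(b,r)$, where $b=f(\mathfrak A_j)$ and $r\in R_b$ holds under $(\sim_{H_j},\chi_{\mathfrak A_j})$. There are at most $K$ possible witnesses, so it suffices to show that no two children share one.

Suppose that children $j$ and $l$ share $(b,r)$, with $l$ created later. Consider the update that created $l$, and let $H_j$ now denote the table in position $j$ at that time. Replacements only shrink relations, so the equations of $r$ hold in $\sim_{H_j}$ and in $\sim_{A_l}$. Its color tests hold in both $\mathfrak A_j$ and $\mathfrak A_l$.

If $H_j\to A_l$, then $H_j$ explains $\mathfrak A_l$ by Lemma 6. Step 1 did not return, so $g_{H_j}(\mathfrak A_l)\ne g_H(\mathfrak A_l)$. The prediction would then not have stopped at $H$.

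If $H_j\not\to A_l$, the relation (2) contains $\sim_H$ and the equations of $r$. By Lemma 6, $J$ explains $\mathfrak A_j$, so step 2 would have returned.

Both cases contradict the creation of $l$. ∎

### 6.5 Properties

**Theorem 1.** *Let $D$ be a label-determined domain. With probability at least $1-\delta$, UNFOLD has the following properties.*

1. *It makes at most $B=\operatorname{poly}(K)$ mistakes, regardless of the number and size of the states presented.*
2. *Its total time for experiments and revisions is $\operatorname{poly}(K,n,1/\delta)$, where $n$ is the largest number of objects in a state presented so far.*
3. *Each model has size $\operatorname{poly}(K)$, is invariant under renaming objects, and predicts in polynomial time on instances of any size.*

*Proof.* Assume first that all completions are faithful. By Lemma 7, at most $1+K^2+K^4$ nodes are ever created for one target, counting each replacement as a new node. Each update creates a node or calls REPAIR. There are thus at most $(1+K^2+K^4)(1+Q(K))$ updates per target, counting initialization. There are $O(K^2)$ targets, and each mistake causes an update to one of them. Let $B$ be the resulting bound on the total number of updates.

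Give each update a failure allowance of $\delta/B$. Outside PRUNE, an update samples $\operatorname{poly}(K)$ completions, all of tables with $\operatorname{poly}(K)$ elements over algebras with $O(n)$ elements. Divide half of the allowance among these. They then have size $\operatorname{poly}(K,n,1/\delta)$, as do the products in step 2. Since arities are bounded, they have polynomially many entries and sites.

An update calls PRUNE at most once, on a table with polynomially many entries $e$. Divide the other half of the allowance among its at most $2(e+1)^2$ completions. These also have polynomial size. Sizes do not accumulate across updates, because sampled completions are not stored.

Each completion uses fresh randomness, so Lemma 4 applies conditionally on the past. A union bound shows that all completions are faithful with probability at least $1-\delta$. This proves (1) and (2).

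For (3), prediction uses only the tight tables, the terms describing their sets $X$, and the hypotheses $g_H$. These have total size $\operatorname{poly}(K)$. Prediction evaluates terms in the encoding, compares their values, and reads colors. All three operations commute with renaming objects. ∎

**Corollary 1.** *Given counterexamples to incorrect models, UNFOLD identifies the dynamics exactly in polynomial time, with probability at least $1-\delta$. The final model and $D$ generate the same traces on every instance whose reachable states are legal.*

This is immediate from the mistake bound. Counterexamples need not come from a teacher.

**Corollary 2.** *Suppose that labels have boundedly many explicit arguments. Let $\mu$ be any distribution on legal states with at most $n$ objects. From $O(B\varepsilon^{-1}\log(B/\delta))$ independent samples of $\mu$ and polynomially many experiments, one can find a model in polynomial time that, with probability at least $1-2\delta$, is correct on all ground labels in a set of states of measure at least $1-\varepsilon$.*

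*Proof.* In each sampled state, compare the model with an experiment on every ground label, and update on a disagreement. Stop when a model survives $\lceil\varepsilon^{-1}\ln((B+1)/\delta)\rceil$ consecutive states. A model with error above $\varepsilon$ survives with probability at most $\delta/(B+1)$. In the event of Theorem 1, at most $B+1$ models are tried. ∎

With boundedly many explicit arguments, experiments can themselves be replaced by random traces. Suppose that a designed instance has $L$ ground labels, and that traces choose uniformly among the applicable ones. Then $\lceil L\ln(1/\eta)\rceil$ one-step traces show any given applicable label with probability at least $1-\eta$. The learner therefore needs control over the instances only.

### 6.6 Quantified Effects and the Hidden Blank

The algorithm uses the domain only through (P1) and (P2). It therefore applies whenever the targets have the form (1).

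**Objects with many cells.** Let an always applicable label be described by rules

$$\psi(\bar x,\bar w,\bar z)\Rightarrow p(\bar w)\qquad\text{or}\qquad\psi(\bar x,\bar w,\bar z)\Rightarrow\neg p(\bar w).$$

Here $\bar w$ is universally quantified, and all matching instances fire at once.

**Corollary 3.** *Theorem 1 also holds for such labels if, for each $p$, the rules for $p$ satisfy (D1) and (D2) with $\bar w$ counted as explicit arguments.*

*Proof.* An add rule and a delete rule never fire on the same atom. The addition target is thus the disjunction of the add conditions, each conjoined with $\neg p(\bar w)$. The deletion target is the disjunction of the delete conditions, each conjoined with $p(\bar w)$. The translation in Lemma 2 puts both in the form (1). ∎

For example, the following rules move every red shape one cell east, whatever its size:

$$\begin{aligned}
east(z,w)\wedge red(z)&\Rightarrow red(w),\\
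east(z,w)\wedge\neg red(z)&\Rightarrow\neg red(w),\\
\neg east(\_,w)&\Rightarrow\neg red(w).
\end{aligned}$$

More generally, the next color of a cell may be given by any decision tree over the colors of cells reached from it, or from the agent, by following keys. The cost is polynomial in the size of the tree and its paths. No bound on the radius of the neighborhood is needed.

**The sliding-tile puzzle.** When the blank is not observed, its uniqueness does not follow from keys, but a different decoding applies. Add a constant $b$ for the blank. Read the elements of a structure as cells, put one tile on every cell other than $b$, and represent each tile by its current cell.

Then $\neg at(\_,z)$ translates to $z=b$, and $at(u,z)$ translates to $u=z$ with the guard $z\ne b$. Each label of the puzzle has one schema, whose variables are all reached from $b$. Its targets therefore have the form (1), and every experiment has exactly one blank.

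## 7 Analysis of the Assumptions

**Building instances.** Being able to set the fluents of a given instance is not enough. The proof adapts the circuit encoding behind the hardness of determinate clauses (Cohen 1993).

**Proposition 1.** *If one-way functions exist, no learner has the time and mistake bounds of Theorem 1 when its experiments must keep the objects and static atoms of the presented states. This holds even for one label with one schema.*

*Proof.* One-way functions give a pseudorandom family $h_\kappa:\{0,1\}^r\to\{0,1\}$ with polynomial-size circuits (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999).

Take objects $0$ and $1$, a static atom $one(;1)$, and the four static atoms $nand(u,v;z)$ of the NAND table. Experiments may set the predicates $bit_i(;z)$ for $1\le i\le r$. The schema $test()$ has one implicit argument per wire of a circuit for $h_\kappa$. Its precondition reads all the bits, evaluates the gates, and requires output 1. This domain is label-determined.

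Every permitted experiment either lacks a bit, and so fails, or can be answered with one call to $h_\kappa$. Given an oracle for a Boolean function, run the learner with $\delta=1/4$ on $4B+r$ uniform inputs, stopping it if it exceeds its time bound.

If the oracle is $h_\kappa$, the learner finishes with at most $B$ mistakes with probability at least $3/4$. If the oracle is a random function, then except with negligible probability each presented input is new, and each prediction is wrong with probability $1/2$. Finishing with at most $B$ mistakes then has negligible probability. This distinguishes the two oracles, a contradiction. ∎

**Exclusive schemas.** Without (D2), applicability can be an arbitrary DNF over nullary predicates. Theorem 1 would then give a polynomial learner for DNF with membership queries. There is cryptographic evidence against such a learner (Angluin and Kharitonov 1995; Daniely and Vardi 2021).

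**Presented states.** Experiments alone do not suffice. A precondition that fixes $r$ nullary predicates holds for one of $2^r$ assignments, and finding it takes $\Omega(2^r)$ experiments.

## 8 Conclusions

A learner that can build instances needs neither the implicit arguments of an action nor the name of its schema. For label-determined domains, the dynamics can be learned exactly in polynomial time, including negative preconditions, referring expressions of any depth, and effects on unboundedly many cells.

The result has limits. The experiments obey the declared invariants but may violate others, such as the geometry of a rectangular grid. The learned model is a lifted symbolic predictor rather than a list of STRIPS+ schemas. Predicates that carry hidden memory are not recovered. The polynomials have high degree, and the algorithm has not been implemented.

One question left open is whether (D2) can be weakened so that schemas may exclude each other through their guards alone. A target can then change value many times along a chain of equality relations, and the depth bound of Lemma 7 no longer holds.
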